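# Stackelberg Investment Strategies for Competing Camps in a Social Network: A Faster Algorithm, Nested Constraints, and Concave Influence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a zero-sum Stackelberg game in which two camps invest in the $n$ nodes of a social network to pull the sum of opinions in opposite directions, while their combined investment is bounded. For linear influence and a unit bound per node, Dhamal, Ben-Ameur, Chahed, and Altman compute an equilibrium from the node centralities in time $O(n(k_g+k_b)\min\{k_g,\log n\})$, where $k_g$ and $k_b$ are the budgets of the first and second movers. We reduce this to $O(n+k_g\log k_g)$ and prove a matching lower bound for algebraic computation trees. We then allow bounds on any nested (laminar) family of groups of nodes. For linear influence and integer group bounds, we compute an exact equilibrium in time $O(n^2k_g)$. For concave influence, nonnegative weights, and arbitrary bounds, we give an approximation scheme whose additive error is any prescribed fraction of the camps' total influence. Finally, we show that the problem becomes NP-hard if any one of linearity, integrality, and laminarity is dropped.

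## I. Introduction

The opinions held in a social network respond both to neighbors and to outside campaigning. In an election or a contest between products, two camps address the same audience. Following [1], we call them the good camp and the bad camp. The good camp wants the sum of the nodes' eventual opinions to be high, and the bad camp wants it to be low.

The audience's attention is limited, and what one camp uses is lost to the other. An investment by the first mover therefore both persuades and blocks. Dhamal, Ben-Ameur, Chahed, and Altman [1] model this with *common coupled constraints* (CCC): the two investments on each node may sum to at most 1. For linear influence, they derive a subgame perfect Nash equilibrium and a polynomial-time algorithm for it. This paper strengthens and generalizes that result.

### A. Motivation

When the budgets are proportional to the number of nodes, the algorithm of [1] takes $O(n^2\log n)$ time, which is costly on large networks. We determine the optimal running time in **Section III**.

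Capacity is often shared by a group of nodes. A household has limited time, a district has a limited number of advertising slots, and a state may cap each camp's spending. Such groups are usually nested. Keeping the game tractable under more complex coupled constraints is listed as future work in [1]. We solve the nested case in **Section IV**.

Repeated campaigning also has diminishing returns. Concave influence is treated in [1] only when the camps' problems are independent, and hybrid settings are left open there. We combine concave influence with coupled constraints in **Section V**. In **Section VI** we show that our remaining assumptions cannot simply be removed.

### B. Related Work

The opinion model is due to Friedkin and Johnsen [2]. Gionis, Terzi, and Tsaparas [3] maximize the sum of opinions for one camp, and Grabisch et al. [4] study two competing camps. Later studies consider two-phase investment [5] and Stackelberg viral marketing [6], with different payoffs from ours.

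Altman and Solan [7] show that coupled constraints can make the maxmin value exceed the minmax value. Dhamal et al. [8] analyze simultaneous play under such constraints. Tsaknakis, Hong, and Zhang [9] prove that minimax problems with general coupled linear constraints are NP-hard. Our hardness result for concave influence needs only the budgets and unit bounds of [1].

The closest work is [1]. From it we take the idea of pricing the bad camp's budget, and the node scores used in Section III. Dualizing the follower's problem is standard in interdiction [10]. Carvalho, Lodi, and Marcotte [11] solve the continuous bilevel knapsack problem by enumerating one price; see also Fischer and Woeginger [12]. Weninger [13] combines price enumeration with a rounded knapsack recursion. Ketkov and Prokopyev [14] show that interdiction with two partition matroids is NP-hard, and polynomial when either player has a fixed number of constraints. In [11]–[14], payoffs are linear, and the leader removes individual items and earns nothing from them. Our leader earns its own influence and uses up capacity shared by whole groups. Henke [15] solves a related selection game in $O(n\log n)$ time, in which the players fill one common quota instead of having separate budgets.

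Two further tools are borrowed. Geometric rounding of monotone value functions, and merging them along a balanced tree, appear in [16], [17]. Encoding Subset Sum by penalties with two minimizers goes back to Sahni [18].

### C. Contributions of the Paper

- For the setting of [1], we compute an equilibrium in $O(n+k_g\log k_g)$ time. No algebraic computation tree computes the value asymptotically faster when the budgets are positive integers with $k_g+k_b<n$. (Section III)
- For linear influence and any laminar family with integer group bounds, we compute an equilibrium in $O(n^2k_g)$ time. (Section IV)
- For concave influence, nonnegative weights, and a laminar family of depth $d$, we find a strategy that is optimal up to an $\epsilon$ fraction of the camps' total influence. For influence $x^{1/t}$ with fixed $t$ and bounds of at least one unit, this takes $nd^2\epsilon^{-3}\,\mathrm{polylog}(n/\epsilon)$ time. (Section V-A)
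- For influence $x^{1/t}$ with any fixed rational $t>1$, the game is NP-hard already under the constraints of [1]. (Section V-B)
- With linear influence, fractional bounds make the game NP-hard. Crossing groups make it NP-hard even to approximate. (Section VI)

## II. Model

### A. Opinion Dynamics with Investments

Let $N$ be the set of $n\ge2$ nodes. The good and bad camps invest $x_i,y_i\in[0,1]$ in node $i$, which updates its opinion by

$$v_i\leftarrow w_{ii}^0v_i^0+\sum_{j\in N}w_{ij}v_j+w_{ig}\phi_{ig}(x_i)-w_{ib}\phi_{ib}(y_i).$$

Here $v_i^0$ is the initial opinion, the $w$'s are weights, and $\sum_j|w_{ij}|<1$. The influence functions $\phi_{ig},\phi_{ib}$ are continuous, concave, nondecreasing, and zero at zero. Influence is *linear* if they are all the identity.

The dynamics converge, since the update is a contraction. Put $\mathbf r=(\mathbf I-\mathbf w^T)^{-1}\mathbf 1$, $a_i=r_iw_{ig}$, and $b_i=r_iw_{ib}$. As in [1], the limit satisfies

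$$\sum_i v_i=\sum_i r_iw_{ii}^0v_i^0+\sum_i f_i(x_i)-\sum_i h_i(y_i),$$

where $f_i=a_i\phi_{ig}$ and $h_i=b_i\phi_{ib}$. We drop the first sum, which is constant.

### B. Our Extended Model

Let $\mathcal L$ be a family of nonempty *groups* $T\subseteq N$, with $N\in\mathcal L$. Write $x(T)=\sum_{i\in T}x_i$. Each group has three nonnegative bounds:

$$x(T)\le k_g^T,\qquad y(T)\le k_b^T,\qquad x(T)+y(T)\le u_T.$$

An unwanted bound is set to $2n$. The overall budgets are $k_g=k_g^N$ and $k_b=k_b^N$, both taken to be at most $n$.

The family is *laminar* if any two groups are disjoint or nested, in which case it is given by its inclusion tree. Its *depth* $d$ is the largest number of groups containing one node. The *basic setting* is that of [1], where the only constraints are the two budgets and $x_i+y_i\le1$.

The good camp moves first. Table I defines the game.

**Table I. Notation**

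| Symbol | Meaning |
|---|---|
| $\ell_T$ | $\min\{k_g^T,u_T\}$, the good camp's limit on $T$ |
| $\rho_T(c)$ | $\min\{k_b^T,u_T-c\}$, the bad camp's limit when $x(T)=c$ |
| $X$ | the set of $\mathbf x\in[0,1]^N$ with $x(T)\le\ell_T$ for all $T$ |
| $B(\mathbf x)$ | $\max\sum_i h_i(y_i)$ over $\mathbf y\in[0,1]^N$ with $y(T)\le\rho_T(x(T))$ for all $T$ |
| $U(\mathbf x)$ | $\sum_i f_i(x_i)-B(\mathbf x)$, the good camp's payoff |
| $V$ | $\max_{\mathbf x\in X}U(\mathbf x)$, the maxmin value |

A response to $\mathbf x$ becomes feasible for $\mathbf x'$ once each coordinate is lowered by $\|\mathbf x-\mathbf x'\|_1$ and truncated at zero. So $B$ is continuous and $V$ is attained. A maximizer of $U$, together with the bad camp's best responses, is a subgame perfect Nash equilibrium.

The feasible pairs $(\mathbf x,\mathbf y)$ form a convex set, so under linear influence $B$ is concave and $U$ is convex. The bad camp never gains from a node with $b_i<0$, so we replace such $b_i$ by 0. The $a_i$ may be negative unless stated otherwise.

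As in [1], running times start from the numbers $a_i,b_i$. Our algorithms count arithmetic operations, comparisons, and function evaluations. In asymptotic bounds, $k_g$ stands for $\max\{k_g,2\}$.

Our lower bounds prescribe $\mathbf a,\mathbf b\ge\mathbf 0$ directly. Up to a common factor, such vectors arise on every network with nonnegative edge weights: there $r_i\ge1$, and we take $w_{ig},w_{ib}$ to be one small multiple of $a_i/r_i,b_i/r_i$.

## III. The Basic Problem

This section concerns the basic setting with linear influence.

### A. A Sweep for Determining the Optimal Strategy

Put $j_0=\lfloor k_b\rfloor+1$ and $j_1=\lfloor k_g+k_b\rfloor+1$. Add $j_1$ dummy nodes with $a_i=b_i=0$. They absorb unspent budget, so we may require $x(N)=k_g$. For the analysis, number the nodes so that $b_1\ge b_2\ge\cdots$. With $z^+=\max\{z,0\}$, define

$$s_i^j=a_i+(b_i-b_j)^+,\qquad \mathrm{top}_k(\mathbf s)=\max\{\mathbf s\cdot\mathbf x:\mathbf x\in[0,1]^N,\ x(N)=k\}.$$

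The following is the formula of [1] with a shorter list of candidates.

**Claim 1.** *We have*

$$V=\max_{j_0\le j\le j_1}\Big[\mathrm{top}_{k_g}(\mathbf s^j)-b_jk_b-\sum_{i\le j}(b_i-b_j)\Big].\tag{1}$$

*For a maximizing $j$, any $\mathbf x$ attaining $\mathrm{top}_{k_g}(\mathbf s^j)$ is optimal.*

*Proof.* For every $j$ and every feasible response $\mathbf y$,

$$\sum_i b_iy_i\le b_jk_b+\sum_i(b_i-b_j)^+(1-x_i).$$

Let $j$ be the first index with $\sum_{i\le j}(1-x_i)>k_b$. Then $j>k_b$, so $j\ge j_0$. Also $j\le j_1$, because $j_1-k_g>k_b$. Equality holds for the response that fills nodes $1,\dots,j-1$ and puts the remaining budget on $j$. Thus $B(\mathbf x)$ is the minimum of the right side over $j_0\le j\le j_1$. Substitute this into $U$ and exchange the two maximizations. ∎

**Proposition 1.** *In the basic setting with linear influence, the value and the equilibrium investments can be computed in $O(n+k_g\log k_g)$ time.*

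*Proof.* By linear-time selection [19], split the nodes into those before $j_0$, those from $j_0$ to $j_1$, and those after $j_1$. Sort only the middle class, which has at most $k_g+2$ nodes. Prefix sums then give the last two terms of (1) for every $j$.

For every candidate $j$, scores in the first class are ordered by $a_i+b_i$, and scores in the last class equal $a_i$. So we retain only the best $\lceil k_g\rceil$ nodes of each of these classes, leaving $O(k_g)$ nodes in all. Since $\mathrm{top}_k$ is linear in $k$ between consecutive integers, it suffices to compute $\mathrm{top}_\kappa(\mathbf s^j)$ for $\kappa\in\{\lfloor k_g\rfloor,\lceil k_g\rceil\}$.

Fix $\kappa$. We sweep $j$ upward and maintain a set $S$ of $\kappa$ nodes with the highest scores, found initially by sorting. Call $i$ *early* if $i\le j$ and *late* otherwise. Passing from $j$ to $j+1$ raises all early scores by $b_j-b_{j+1}\ge0$ and changes no late score. While the best early node outside $S$ beats the worst late node in $S$, exchange the two. Then relabel $j+1$ as early.

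Call a pair $i\notin S$, $i'\in S$ an *inversion* if $i$ has the strictly higher score. After the scores rise, every inversion has $i$ early and $i'$ late. Hence the exchanged nodes are the best of all nodes outside $S$ and the worst of all nodes in $S$. An exchange therefore creates no new inversion, and none remains when the loop stops.

Each exchange reduces the number of late nodes in $S$, and this number never increases. So the whole sweep makes at most $\kappa$ exchanges. Keep the early nodes outside $S$ in a search tree keyed by $a_i+b_i$, and the late nodes in $S$ in one keyed by $a_i$. Also keep the total score of $S$ and its number of early nodes. Each step and each exchange then takes $O(\log k_g)$ time.

For the best $j$, one more selection gives $\mathbf x$. The proof of Claim 1 gives $\mathbf y$ in $O(n)$ time. ∎

### B. Optimality of the Time Complexity

Ben-Or [20] proved that an algebraic computation tree deciding whether $m$ reals are distinct has depth $\Omega(m\log m)$.

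**Proposition 2.** *Let $k_g,k_b$ be positive integers with $k_g+k_b<n$. In the basic setting with linear influence, every algebraic computation tree that computes $V$ for all $\mathbf a,\mathbf b\ge\mathbf0$ has depth $\Omega(n+k_g\log k_g)$.*

*Proof.* On the input $\mathbf a=\mathbf b=\mathbf 0$ the tree must read every $a_i$, since raising any one of them changes $V$. This gives $\Omega(n)$.

Now take $m=k_g+2$ reals $z_i$, rescaled into $[0,1]$. Create $m$ main nodes with $(a_i,b_i)=(4-z_i,2z_i)$ and $k_b-1$ nodes with $(0,2)$. All remaining nodes have $(0,0)$.

Since $U$ is convex, some optimal $\mathbf x$ is a 0/1 vector. It selects $k_g$ main nodes, because moving any other unit of budget to a free main node gains at least 3 and raises $B$ by at most 2. If $i$ and $j$ are the two main nodes left, then $B=2(k_b-1)+2\max\{z_i,z_j\}$. Hence

$$V=\sum_{l=1}^m a_l-2k_b-6-\min_{i\ne j}|z_i-z_j|.$$

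So $V$ decides distinctness with $O(m)$ further steps, and the depth is $\Omega(m\log m)-O(m)$. Combining the two bounds completes the proof. ∎

**Remark 1 (Maxmin versus minmax).** Exchanging the camps' roles in the original data gives the minmax value. The first-mover advantage, maxmin minus minmax, is thus computable in $O(n+k_g\log k_g+k_b\log(k_b+2))$ time.

## IV. Common Coupled Constraints on Nested Groups

With groups, the scores of Section III no longer suffice. Take three nodes with $(a_i,b_i)=(2,0),(0,5),(3,1)$ and $k_g=k_b=1$, and add the bound $u_{\{1,2\}}=1$ to the basic setting. Investing in node 1, 2, or 3 yields $1$, $-1$, or $-2$ respectively. Node 1 is best because it shuts the bad camp out of node 2, although node 3 exceeds it in both coordinates.

### A. A Recursion over Prices

Let $\mathcal L$ be laminar. The *parts* of a group are its maximal proper subgroups in $\mathcal L$, together with its nodes that lie in none of them. We build a tree whose *leaves* are the nodes. For each group, we combine the trees of its parts by a balanced binary tree of *join* vertices, and place a *bound* vertex for the group on top. Since $|\mathcal L|\le2n-1$, the tree has fewer than $4n$ vertices. It has $\lambda=O(d\log n)$ levels. Call its root $o$.

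For a vertex $\nu$, let $N_\nu$ be the set of nodes below it. Let $X_\nu\subseteq[0,1]^{N_\nu}$ be the strategies that obey the bounds in its subtree. Their totals $x(N_\nu)$ fill an interval $[0,\bar c_\nu]$. Denoting children by $\nu',\nu''$, we have $\bar c_\nu=1$ at a leaf, $\bar c_{\nu'}+\bar c_{\nu''}$ at a join, and $\min\{\bar c_{\nu'},\ell_T\}$ at the bound vertex of $T$.

For $\mathbf x\in X_\nu$ and a *price* $\pi\ge0$, define

$$\Psi_\nu(\pi,\mathbf x)=\max_{\mathbf y}\sum_{i\in N_\nu}\big(h_i(y_i)-\pi y_i\big),$$

where $\mathbf y\in[0,1]^{N_\nu}$ obeys the bounds in the subtree. Then $\Psi_\nu\ge0$ and $B(\mathbf x)=\Psi_o(0,\mathbf x)$. At a join, $\Psi_\nu=\Psi_{\nu'}+\Psi_{\nu''}$.

In this subsection, all $h_i$ are piecewise linear with slopes in a finite set $\Pi\subset[0,\infty)$ that contains 0. All prices range over $\Pi$.

**Claim 2.** *At the bound vertex $\nu$ of a group $T$,*

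$$\Psi_\nu(\pi,\mathbf x)=\min_{\pi'\ge\pi}\big[\Psi_{\nu'}(\pi',\mathbf x)+(\pi'-\pi)\rho_T(x(T))\big].\tag{2}$$

*Proof.* Fix $\mathbf x$. For each vertex, consider the bad camp's largest influence in the subtree as a function of its total investment there. By induction, this function is concave and piecewise linear with slopes in $\Pi$. Indeed, a join merges the children's segments in decreasing order of slope, and a bound vertex truncates the domain.

Let $R$ be this function for $\nu'$, and let $\rho=\rho_T(x(T))$. The left side of (2) is $\max_{z\le\rho}[R(z)-\pi z]$. For $z\le\rho$ and $\pi'\ge\pi$,

$$R(z)-\pi z\le R(z)-\pi'z+(\pi'-\pi)\rho,$$

which proves "$\le$".

If $R(z)-\pi z$ has an unconstrained maximizer $z\le\rho$, equality holds with $\pi'=\pi$. Otherwise $R$ has a right slope $\pi'>\pi$ at $\rho$, and $\pi'\in\Pi$. Then $\rho$ maximizes $R(z)-\pi'z$. The bracket in (2) thus equals $R(\rho)-\pi\rho$, and equality holds again. ∎

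For $c\in[0,\bar c_\nu]$, define

$$F_\nu(\pi,c)=\max\Big\{\sum_{i\in N_\nu}f_i(x_i)-\Psi_\nu(\pi,\mathbf x):\ \mathbf x\in X_\nu,\ x(N_\nu)=c\Big\}.$$

**Proposition 3.** *Let $\mathcal L$ be laminar, and let the $h_i$ be piecewise linear with slopes in $\Pi$. Then $V=\max_cF_o(0,c)$. At a leaf $i$, a join, and the bound vertex of $T$, respectively,*

$$F_\nu(\pi,c)=f_i(c)-\max_{0\le y\le1}\big[h_i(y)-\pi y\big],\tag{3}$$

$$F_\nu(\pi,c)=\max_{c'+c''=c}\big[F_{\nu'}(\pi,c')+F_{\nu''}(\pi,c'')\big],\tag{4}$$

$$F_\nu(\pi,c)=\max_{\pi'\ge\pi}\big[F_{\nu'}(\pi',c)-(\pi'-\pi)\rho_T(c)\big].\tag{5}$$

*Proof.* The formula for $V$ and (3) restate the definitions. At a join, $X_\nu=X_{\nu'}\times X_{\nu''}$ and the objective is additive, which gives (4). At a bound vertex, $X_\nu$ and $X_{\nu'}$ contain the same strategies of total $c\le\bar c_\nu$. Substituting (2) and exchanging the maximizations over $\mathbf x$ and $\pi'$ gives (5). ∎

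**Insight 1.** The single threshold of [1] becomes one price per group, and prices can only rise on passing to a subgroup. There may be exponentially many price assignments. However, a group interacts with the rest of the network through only two numbers: the price it inherits and the good camp's total investment in it.

### B. The Case of Linear Influence

**Proposition 4.** *Suppose that influence is linear, $\mathcal L$ is laminar, and $\ell_T$ is an integer for every group $T\ne N$. Then the value and the equilibrium investments can be computed in $O(n^2k_g)$ time. The budgets may be fractional, and the weights may have either sign.*

*Proof.* Since $U$ is convex, some extreme point $\mathbf x$ of $X$ is optimal. Suppose it has two fractional coordinates. Take a minimal group containing two of them, say $i$ and $j$. A group containing exactly one of $i,j$ lies strictly inside this one. It therefore has exactly one fractional coordinate, and its integer bound is slack. So $\mathbf x\pm\eta(\mathbf e_i-\mathbf e_j)\in X$ for small $\eta>0$, a contradiction.

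If $\mathbf x$ has one fractional coordinate, every proper group containing it is slack, so $x(N)=\ell_N$. In all cases, every total $x(N_\nu)$ lies in

$$C=\{c\in[0,\ell_N]:c\in\mathbb Z\text{ or }\ell_N-c\in\mathbb Z\}.$$

We may therefore run (3)–(5) with totals restricted to $C$ and with $\Pi=\{0,b_1,\dots,b_n\}$. Tracing the maximizers back gives an optimal $\mathbf x$. Merging and truncating segments as in Claim 2 gives the best response in $O(n^2)$ time.

Let $\kappa=\max\{\lceil k_g\rceil,1\}$. A vertex has $O(\min\{|N_\nu|,\kappa\})$ totals. For fixed $c$, equation (5) is evaluated for all $\pi$ by suffix maxima of $F_{\nu'}(\pi',c)-\pi'\rho_T(c)$. So leaves and bound vertices take $O(n\kappa|\Pi|)$ time in all.

For one price, a join takes $O(\min\{|N_{\nu'}|,\kappa\}\cdot\min\{|N_{\nu''}|,\kappa\})$ time. We sum this by the usual count for tree knapsack problems. Order the leaves from left to right. The product counts pairs formed by one of the last $\kappa$ leaves of the left child and one of the first $\kappa$ leaves of the right child. Such leaves are fewer than $2\kappa$ positions apart, and each pair occurs at only one join. So the joins also take $O(n\kappa|\Pi|)$ time, and $|\Pi|\le n+1$. ∎

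## V. Effect of Diminishing Returns

Under concave influence, $U$ is a difference of concave functions, and its maximum need not lie at an extreme point.

### A. The Case of Approximate Strategies

Since $V$ can be zero or negative, we measure error against the camps' *total influence*

$$Z=\max_{\mathbf x\in X}\sum_if_i(x_i)+B(\mathbf 0),$$

which adds up what each camp could achieve alone.

Assume $a_i\ge0$ for all $i$. This holds whenever all weights are nonnegative. Let $M$ be the largest influence that a camp acting alone can achieve through a single node. Then $M\le Z\le2nM$, and one pass over the tree computes $M$. We assume $M>0$, since otherwise every strategy is optimal.

Given $\epsilon\in(0,1]$, let $\beta$ be the largest of $\frac12,\frac14,\dots$ such that $f_i(\beta),h_i(\beta)\le\epsilon M/n$ for all $i$. Put $\Lambda=\log_2(n/(\epsilon\beta))$.

**Proposition 5.** *Suppose that $\mathcal L$ is laminar of depth $d$ and all $a_i\ge0$. For arbitrary concave influence functions and arbitrary bounds, one can compute $\mathbf x\in X$ and a number $\hat V$ with*

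$$U(\mathbf x)\ge V-23\epsilon Z,\qquad|\hat V-V|\le19\epsilon Z,$$

*in $O(nd^2\epsilon^{-3}\Lambda^6)$ time.*

The proof is in Appendix A.

**Remark 2 (Power functions).** Take the influence function $x^{1/t}$ of [1], with all bounds at least 1. Then $M=\max_i\max\{a_i,b_i\}$ and $\beta\ge\frac12(\epsilon/n)^t$, so $\Lambda=O(t\log(n/\epsilon))$. For fixed $t$, $d$, and $\epsilon$, the time is nearly linear in $n$. Replacing $\epsilon$ by $\epsilon/(46n)$ reduces the error to $\epsilon M$, a fraction of one node's influence, in time polynomial in $n$, $t$, and $1/\epsilon$.

### B. The Case of High Accuracy

Without coupling, [1] gives explicit optimal strategies for influence $x^{1/t}$. With coupling and $t=1$, Proposition 1 applies. Combining the two features makes the game hard.

**Proposition 6.** *Fix a rational $t>1$. Consider the basic setting with all influence functions equal to $x^{1/t}$ and nonnegative rational data. Given $\epsilon>0$ in binary, it is NP-hard to estimate $V$ within $\epsilon Z$, and NP-hard to find $\mathbf x\in X$ with $U(\mathbf x)\ge V-\epsilon Z$. Under the Strong Exponential Time Hypothesis (SETH), for no constant $\gamma<1/2$ can either task be done in time $\epsilon^{-\gamma}$ times a polynomial in the input length.*

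The proof is in Appendix B.

**Insight 2.** The good camp can share a node with its rival or take the whole node. The extra cost of taking it depends on the share that the good camp would otherwise hold. Concavity lets this share vary from node to node, so choosing the nodes to take becomes a knapsack problem even though all capacities equal 1.

## VI. Effect of Fractional Bounds and Crossing Groups

We return to linear influence and examine the other two assumptions of Proposition 4.

**Proposition 7.** *With linear influence and rational bounds, computing $V$ is NP-hard, even if the groups are only $N$ and the singletons.*

*Proof.* Take a Subset Sum instance with positive integers $s_1,\dots,s_n$ of sum $\Sigma$ and target $S\le\Sigma$. Give node $i$ the joint bound $u_i=s_i/\Sigma$ and the bad camp's bound $u_i/2$. Put $a_i=0$, $b_i=2$, $k_g=S/\Sigma$, and $k_b=n$. Then

$$B(\mathbf x)=\sum_i\min\{u_i,2(u_i-x_i)\}\ge\sum_i(u_i-x_i)\ge1-S/\Sigma.$$

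Both inequalities are tight exactly when every $x_i\in\{0,u_i\}$ and $x(N)=k_g$. So $V=S/\Sigma-1$ exactly when some subset sums to $S$. ∎

**Proposition 8.** *Suppose that influence is linear, the groups other than $N$ form two partitions of $N$, and all bounds are integers. For every fixed $\epsilon\in[0,1)$, it is NP-hard to find $\mathbf x\in X$ with $U(\mathbf x)\ge V-\epsilon Z$.*

*Proof.* Deciding whether a bipartite graph has a maximal matching with at most $k$ edges is NP-complete [22]. Let $N$ be the edge set of the graph. The edges at each graph vertex form a group with $u_T=1$. Put $a_i=0$, $b_i=1$, $k_g=k$, and $k_b=1$. Then $Z=1$.

The extreme points of $X$ are the matchings with at most $k$ edges, by integrality of network flows. For a matching, $B=0$ if it is maximal and $B=1$ otherwise. Since $U$ is convex, $V=0$ on yes-instances and $V=-1$ on no-instances. Thus the returned strategy has $U(\mathbf x)>-1$ exactly on yes-instances, and a linear program evaluates $U(\mathbf x)$. ∎

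## VII. Conclusion

We determined the time complexity of the coupled investment game of [1] in the algebraic computation tree model. A recursion with one price per group extended the exact solution to nested groups with integer bounds. A rounded version of it gave an approximation scheme for concave influence with nonnegative weights. Dropping linearity, integrality, or laminarity makes the exact problem NP-hard.

### Future Work

The exponent of $1/\epsilon$ is 3 in Proposition 5, while Proposition 6 only excludes exponents below $1/2$. We also have no matching lower bound for Proposition 4, and Proposition 5 does not cover negative $a_i$. Coupled constraints with three or more camps, or with uncertain weights, are not treated here.

## Appendix A. Proof of Proposition 5

Put $\tau=\epsilon M/n$ and $\delta=\epsilon/\lambda$.

**Step 1: A piecewise linear game.** Let $\hat f_i$ interpolate $f_i$ linearly at the points $0,\beta,\beta(1+\epsilon),\beta(1+\epsilon)^2,\dots,1$. For $x\ge\beta$, monotonicity and concavity give $\hat f_i(x)\ge f_i(x/(1+\epsilon))\ge(1-\epsilon)f_i(x)$. For $x<\beta$ we have $f_i(x)\le\tau$. Hence

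$$(1-\epsilon)f_i-\tau\le\hat f_i\le f_i.$$

Interpolate $h_i$ in the same way. The resulting slopes are at most $h_i(\beta)/\beta\le\tau/\beta$. Obtain $\hat h_i$, with $\hat h_i(0)=0$, by rounding each slope down into

$$\Pi=\{0\}\cup\{\tau(1+\epsilon)^j:\ j\ge0,\ (1+\epsilon)^j\le1/\beta\}.$$

This preserves concavity and replaces a slope $\sigma$ by at least $(1-\epsilon)\sigma-\tau$. Hence

$$(1-2\epsilon)h_i-2\tau\le\hat h_i\le h_i.$$

Recall that $n\tau=\epsilon M\le\epsilon Z$. These changes therefore lower $\sum_if_i(x_i)$ by at most $2\epsilon Z$ and lower $B(\mathbf x)$ by at most $4\epsilon Z$. So the new payoff $\hat U$ satisfies

$$|\hat U(\mathbf x)-U(\mathbf x)|\le4\epsilon Z\quad\text{for all }\mathbf x\in X.\tag{6}$$

From here on, $\Psi_\nu$ and (2)–(5) refer to the new game.

**Step 2: The rounded recursion.** Let $J$ be the least integer with $\tau(1+\delta)^J\ge32nM$, and put

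$$\Theta=\{0\}\cup\{\pm\tau(1+\delta)^j:0\le j\le J\}.$$

Let $\lfloor z\rfloor_\Theta$ be the largest element of $\Theta$ that is at most $z$, or $-\infty$ if there is none. Then

$$\lfloor z\rfloor_\Theta\ge z-\delta|z|-\tau\quad\text{whenever }|z|\le32nM.\tag{7}$$

Define $\hat F_\nu$ by (3)–(5), applying $\lfloor\cdot\rfloor_\Theta$ to the result at every vertex. Totals $c$ are never rounded, so all constraints hold exactly.

By induction, each $\hat F_\nu(\pi,\cdot)$ is nondecreasing. At a leaf this uses $a_i\ge0$. At a join, a split of one total can be enlarged to a split of any larger feasible total. At a bound vertex, $\rho_T$ is nonincreasing.

Put $\hat V=\hat F_o(0,\bar c_o)$, which Step 3 shows to be finite. Tracing the maximizers down from the root gives a strategy $\mathbf x\in X$. All rounding is downward, and every choice of $\pi'$ in (2) bounds $\Psi_\nu$ from above. Therefore

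$$\hat U(\mathbf x)\ge\hat V.\tag{8}$$

**Step 3: The rounding error.** Let $\mathbf x^*$ maximize $U$. Assign prices from the root down, starting with $\pi_o=0$. The children of a join inherit its price. The child of a bound vertex receives a minimizer of (2) for $\mathbf x^*$. Define

$$z_\nu=\sum_{i\in N_\nu}\hat f_i(x_i^*)-\Psi_\nu(\pi_\nu,\mathbf x^*),\qquad\mu_\nu=\sum_{i\in N_\nu}\hat f_i(x_i^*)+\Psi_\nu(\pi_\nu,\mathbf x^*).$$

Then $|z_\nu|\le\mu_\nu$, $z_o=\hat U(\mathbf x^*)$, and $\mu_o\le Z$. The last term in (2) is nonnegative, so $\mu_\nu$ is at least the sum of $\mu$ over the children of $\nu$. Hence the $\mu_\nu$ on any one level sum to at most $Z$.

Define recursively

$$e_\nu=(1+\delta)E_\nu+\delta\mu_\nu+\tau,$$

where $E_\nu$ is the sum of $e$ over the children of $\nu$, and is zero at a leaf. Unrolling gives

$$E_\nu\le e_\nu\le e_o\le(1+\delta)^\lambda(\delta\lambda Z+4n\tau)\le15\epsilon Z.$$

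We show by induction that $\hat F_\nu(\pi_\nu,x^*(N_\nu))\ge z_\nu-e_\nu$. Choose the split or price prescribed by $\mathbf x^*$ and the assigned prices. The value at $\nu$ before rounding is then at least $z_\nu-E_\nu$. Moreover $|z_\nu-E_\nu|\le\mu_\nu+E_\nu\le16Z\le32nM$. Since rounding is monotone, (7) shows that the rounded value is at least

$$z_\nu-E_\nu-\delta(\mu_\nu+E_\nu)-\tau=z_\nu-e_\nu.$$

At the root, monotonicity in $c$ and (6) give $\hat V\ge\hat U(\mathbf x^*)-15\epsilon Z\ge V-19\epsilon Z$. By (6) and (8), $\hat V\le V+4\epsilon Z$ and $U(\mathbf x)\ge V-23\epsilon Z$.

**Step 4: The running time.** We store $\hat F_\nu(\pi,\cdot)$ by recording, for each $\theta\in\Theta$, the least total $c_\nu(\pi,\theta)$ at which it is at least $\theta$, or $\infty$ if there is none. The following rules compute these totals and show inductively that the minima are attained.

- At a leaf, we invert the continuous nondecreasing function (3), which has $O(\Lambda/\epsilon)$ linear pieces.
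- At a join, $c_\nu(\pi,\theta)$ is the minimum of $c_{\nu'}(\pi,\theta')+c_{\nu''}(\pi,\theta'')$ over $\theta'+\theta''\ge\theta$. Sorting the pairs and taking suffix minima costs $O(|\Theta|^2\log|\Theta|)$ per price.
- At a bound vertex, fix $\pi$ and $\pi'$. The bracket in (5) is a nondecreasing, right-continuous function of $c$ with $O(|\Theta|)$ linear pieces. One pass finds where it first reaches each $\theta$ within $[0,\bar c_\nu]$. Minimizing over $\pi'$ gives a cost of $O(|\Pi|^2|\Theta|)$ for the vertex.

We have $|\Pi|=O(\Lambda/\epsilon)$, $|\Theta|=O(d\Lambda^2/\epsilon)$, and $\log|\Theta|=O(\Lambda)$. Each of the fewer than $4n$ vertices thus takes $O(d^2\epsilon^{-3}\Lambda^6)$ time. Finding $\beta$, Step 1, and the trace back fit within the same total. ∎

## Appendix B. Proof of Proposition 6

**Step 1: A node with two best choices.** Put $p=1/t\in(0,1)$. For $x\in[0,1)$, define

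$$P(x)=\frac{1-x^p}{1-x}=p\int_0^1\big(s+(1-s)x\big)^{p-1}ds,\qquad Q(x)=(1-x)^{p-1}.$$

The integral shows that $P$ is positive and convex, with $P'<0$ on $(0,1)$. Also $Q>0$, $Q'>0$, and $Q''\ge1-p$.

For $\xi\in[\frac14,\frac12]$, put $W=P(\xi)Q'(\xi)-P'(\xi)Q(\xi)>0$ and

$$a(\xi)=Q'(\xi)/W,\qquad b(\xi)=-P'(\xi)/W.$$

By compactness, $a=a(\xi)$ and $b=b(\xi)$ lie between positive constants that depend only on $t$. The function $aP+bQ$ has value 1 and derivative 0 at $\xi$. Its strong convexity gives

$$aP(x)+bQ(x)-1\ge\tfrac12(1-p)b\,(x-\xi)^2.$$

Multiplying the left side by $1-x$ gives the function

$$L_\xi(x)=a(1-x^p)+b(1-x)^p-(1-x),$$

which is defined on all of $[0,1]$ and vanishes at $\xi$ and at 1. One of $1-x$ and $|x-\xi|$ is at least $\frac14$. So there is a rational $c_0\in(0,1]$, depending only on $t$, such that

$$L_\xi(x)\ge c_0\min\{|x-\xi|,\,1-x\}^2.\tag{9}$$

**Step 2: The reduction.** Take a Subset Sum instance with target $S$ and positive integers $s_1,\dots,s_m\le S$ of sum $\Sigma\ge S$. Append $m$ zeros and put $n=2m$. It is a yes-instance exactly when some index set $I$ has $|I|=m$ and $s(I)=S$. Define

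$$\xi_i=\frac12-\frac{s_i}{4\Sigma},\qquad a_i=a(\xi_i),\qquad b_i=b(\xi_i),$$

$$k_g=\sum_i\xi_i+\frac m2+\frac S{4\Sigma},\qquad k_b=n.$$

The bad camp responds with $y_i=1-x_i$. Node $i$ therefore contributes $a_ix_i^p-b_i(1-x_i)^p=a_i-1+x_i-L_{\xi_i}(x_i)$. With $V_0=k_g+\sum_i(a_i-1)$, we obtain

$$U(\mathbf x)=V_0-\big(k_g-x(N)\big)-\sum_iL_{\xi_i}(x_i).\tag{10}$$

Let $\mathbf x^I$ equal 1 on $I$ and $\xi_i$ elsewhere. Then

$$x^I(N)-k_g=\frac{|I|-m}2+\frac{s(I)-S}{4\Sigma}.$$

The last term has absolute value at most $\frac14$. So the expression is zero if $|I|=m$ and $s(I)=S$, and otherwise has absolute value at least $1/(4\Sigma)$. On a yes-instance, (10) thus gives $V=V_0$.

On a no-instance, take any $\mathbf x\in X$. Round each $x_i$ to the nearer of $\xi_i$ and 1, obtaining some $\mathbf x^I$. Then

$$\big(k_g-x(N)\big)+\sum_i|x_i-x_i^I|\ge\frac1{4\Sigma}.$$

One of the two terms is at least $1/(8\Sigma)$. By (9), (10), and the Cauchy–Schwarz inequality, $V\le V_0-\Delta$, where $\Delta=c_0/(64n\Sigma^2)$.

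**Step 3: Rational data.** Replace each $a_i,b_i$ by a nonnegative rational within $\Delta/(20n)$ of it. Since $t$ is a fixed rational, this takes polynomial time. Every payoff changes by at most $\Delta/10$, and $V_0$ changes by at most $\Delta/20$. For the new data, yes-instances have $V\ge V_0-3\Delta/20$ and no-instances have $V\le V_0-17\Delta/20$.

An estimate of $V$ within $\Delta/4$ therefore decides the instance. So does a strategy within $\Delta/8$ of optimal, since its payoff can be evaluated within $\Delta/8$. We have $Z\le c_1n$ for an integer $c_1$ depending only on $t$. Taking $\epsilon=\Delta/(8c_1n)$ proves NP-hardness of both tasks.

Finally, $1/\epsilon=O(n^2\Sigma^2)=O(m^4S^2)$. An algorithm with exponent $\gamma<\frac12$ would solve Subset Sum in time $S^{2\gamma}\,\mathrm{poly}(m,\log S)$. This contradicts the theorem of Abboud et al. [21]: under SETH, for every $\eta>0$ there is $\zeta>0$ such that Subset Sum has no $O(S^{1-\eta}2^{\zeta m})$-time algorithm. ∎
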